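# Towards Optimal Multitask Finetuning: A Two-Thirds Law for the Samples per Task

Claude

*Autonomous unpublished manuscript*

## Abstract

Multitask finetuning adapts a foundation model using $M$ auxiliary tasks with $m$ labeled samples each. Xu et al. (2024) analyze it for norm-bounded linear heads and conclude that, once $M$ is large, performance depends only on the total $Mm$. We determine the best guarantee possible in their framework under the logistic loss, with no restriction on the feature dimension. The standard finetuning objective can incur excess loss of order $m^{-1/2}$ for every $M$. We construct a debiased objective whose excess loss over $J$ candidate models is $O(m^{-2/3}+\sqrt{\log J/M})$. When $M$ is polynomial in $m$, no learner improves on this by more than one logarithmic factor, even with perfect task diversity and consistency. A budget of $N$ labels is therefore best spent on about $N^{4/7}$ tasks of size $N^{3/7}$. This gives error $N^{-2/7}$, whereas the standard objective cannot beat $N^{-1/4}$.

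## 1 Introduction

A foundation model is often finetuned on many small auxiliary tasks before it is applied to a target task with novel classes. Xu et al. (2024) give a framework for this procedure. A model is scored by the loss of its best linear head, and two parameters, diversity and consistency, carry its score from the auxiliary tasks to the target. Their guarantee places conditions on the number of tasks $M$ and on the total number of labels $Mm$. It places none on the task size $m$.

This paper asks how far such a guarantee can be pushed. Every task has its own head, so evaluating a model on a small task introduces a bias that averaging over tasks does not remove. Uniform convergence bounds this bias by $O(m^{-1/2})$ (Maurer et al., 2016). To our knowledge, that is the best dimension-free bound available without realizability or spectral assumptions. We show that for the logistic loss, with polynomially many tasks, the correct exponent is $2/3$.

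We make three contributions. *For the standard objective*, we give an example with excess loss of order $m^{-1/2}$, however many tasks are used. *For a new objective*, we reduce this term to $m^{-2/3}$. *For arbitrary learners*, we prove that this exponent is optimal, and that some dependence on $m$ remains for every $M$.

### 1.1 Related Work

The closest upper bounds are those of Maurer et al. (2016). Their criterion also charges for fitting a head on the new task. We use the best-head criterion of Xu et al., which measures the model alone. Under this criterion, Aliakbarpour et al. (2024) show that $d+2$ samples per task suffice for realizable halfspaces over $d$ features, while their agnostic bounds use $\tilde O(d/\epsilon^2)$. Alon et al. (2024) characterize when bounded task size suffices in the realizable case. Our results are agnostic and use $O(\epsilon^{-3/2})$ samples per task in every dimension.

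Dicker (2014) and Kong and Valiant (2018) show that the loss of the best linear predictor can be estimated from fewer samples than are needed to learn it. Their guarantees assume structured covariates, and the classification results of Kong and Valiant assume a Gaussian logistic model. We control the *bias* of such an estimate for every bounded distribution. Appendix B credits the techniques we use.

## 2 Background: Multitask Finetuning with Bounded Heads

**Tasks.** We use the latent class model of Arora et al. (2019), as adopted by Xu et al. An *environment* consists of a distribution $\eta$ over classes and an input distribution $\mathcal D(c)$ for each class $c$. A task $\mathcal T=(c_+,c_-)\sim\zeta$ is a draw from $\eta^2$ conditioned on $c_+\ne c_-$. A sample from $\mathcal T$ has a uniform label $y\in\{\pm1\}$ and an input $x\sim\mathcal D(c_y)$.

**Models and Losses.** A model $\phi\in\Phi$ maps inputs to the unit ball of $\mathbb R^d$, where $d$ is arbitrary. Define
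$$
\mathcal L_{sup}(\mathcal T,\phi)=\min_{\|w\|\le1}\mathbb E\,\ell\big(y\,w^\top\phi(x)\big),\qquad
\mathcal L_{sup}(\phi)=\mathbb E_{\mathcal T\sim\zeta}\,\mathcal L_{sup}(\mathcal T,\phi).
$$

**Assumption 1 (Regularity).** On $[-1,1]$, the loss $\ell$ is $C^4$ with $\ell''>0$, and $\ell'(0)<0$.

The logistic loss with feature norm $R$ and head norm $B$ is the case $\ell(t)=\log(1+e^{-BRt})$. The squared and exponential losses also qualify. Throughout, the positive constants $c,C$ and those hidden in $\lesssim$ and $O(\cdot)$ depend only on $\ell$.

**Finetuning.** A *learner* receives $M$ independent tasks, with $m$ independent samples each, and returns some $\phi'\in\Phi$. It may be randomized and may see the names of the classes. The *standard objective* is
$$
\min_{\phi\in\Phi}\ \frac1M\sum_{i=1}^M\ \min_{\|w_i\|\le1}\ \frac1m\sum_{j=1}^m\ell\big(y^i_j\,w_i^\top\phi(x^i_j)\big).\tag{1}
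$$

## 3 Theoretical Analysis: Limits of Multitask Finetuning

**Diversity and Consistency.** Let $\phi^*_\zeta$ minimize $\mathcal L_{sup}(\cdot)$, and let $\phi^*$ minimize the loss on a target task $\mathcal T_0$. The two excess losses are
$$
\mathcal E(\phi)=\mathcal L_{sup}(\phi)-\mathcal L_{sup}(\phi^*_\zeta),\qquad
\mathcal E_0(\phi)=\mathcal L_{sup}(\mathcal T_0,\phi)-\mathcal L_{sup}(\mathcal T_0,\phi^*).
$$
Following Xu et al., *$\nu$-diversity* means that $|\mathcal L_{sup}(\mathcal T_0,\phi)-\mathcal L_{sup}(\mathcal T_0,\phi^*_\zeta)|\le\mathcal E(\phi)/\nu$ for all models and all target tasks. The *consistency* parameter is $\kappa=\sup_{\mathcal T_0}\mathcal E_0(\phi^*_\zeta)$. Together they give
$$
\mathcal E_0(\phi)\le\mathcal E(\phi)/\nu+\kappa.\tag{2}
$$

**Key Results.** We first show that a better analysis of (1) cannot improve on $m^{-1/2}$.

> **Theorem 1 (Standard Objective).** For all $M,m\ge1$ there are two models, an environment and a target task, with $\nu=1$ and $\kappa=0$, such that the solution $\phi'$ of (1) satisfies $\mathcal E(\phi')=\mathcal E_0(\phi')\ge c\,m^{-1/2}$ with probability at least $1/2$.

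A different objective, given in Section 3.2, improves the exponent.

> **Theorem 2 (Debiased Objective).** Let $|\Phi|=J$ and $\delta\in(0,1)$. In every environment, with probability at least $1-\delta$, Algorithm 1 returns $\phi'$ with
> $$\mathcal E(\phi')\le C\left(m^{-2/3}+\sqrt{\frac{\log(2J/\delta)}{M}}\right).$$

Inequality (2) turns this into a guarantee on the target. For infinite $\Phi$, the algorithm can be run on a finite $\gamma$-net in the metric $\sup_x\|\phi(x)-\tilde\phi(x)\|$. This adds $C\gamma$ to the bound, because $\ell$ is Lipschitz on $[-1,1]$.

> **Theorem 3 (Any Learner).** Let $M,m\ge1$, $J\ge2$ and $\nu\in(0,1]$. Put
> $$k=\min\{m,\lceil\log_2 4M\rceil\},\qquad r=\frac1{k\,(m^{2/3}+k)}+\min\left\{1,\sqrt{\frac{\log J}{M}}\right\}.$$
> There is a class of $J$ models with the following property. For every learner, there are an environment with finitely many equally likely classes and a target task on two novel classes, with $\nu$-diversity and $\kappa=0$, such that with probability at least $1/5$,
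> $$\mathcal E(\phi')\ge c\,r\qquad\text{and}\qquad\mathcal E_0(\phi')\ge c\min\{1,r/\nu\}.$$

When $\log M\le m^{2/3}$, Theorems 2 and 3 differ by a factor $O(\log 2M)$. With polynomially many tasks, $m=O(\epsilon^{-3/2})$ therefore suffices for excess loss $\epsilon$, and $m=\tilde\Omega(\epsilon^{-3/2})$ is necessary. For every $M$ we have $r\ge1/(2m^2)$, so tasks of bounded size never suffice.

> **Corollary 4 (Label Budget).** Consider classes of two models and a budget $Mm\le N$. The best worst-case value of $\mathbb E\,\mathcal E(\phi')$, over all learners and all choices of $(M,m)$, lies between $cN^{-2/7}(\log 2N)^{-3/7}$ and $CN^{-2/7}$. The upper bound is attained with $m\asymp N^{3/7}$. For objective (1), every choice of $(M,m)$ has worst-case value at least $cN^{-1/4}$.

**Remark.** Theorem 3.2 of Xu et al. needs a condition on $m$ in order to hold. It asserts that if the empirical loss is below $\epsilon_1$, and $M$ and $Mm$ are large, then $\mathcal E_0(\phi')\le(3\epsilon_1-\mathcal L_{sup}(\phi^*_\zeta))/\nu+\kappa$. Take a single model whose output is a uniform sign in every class, with $m=1$ and $\ell(t)=\log(1+e^{-3t})$. The empirical loss is below $\epsilon_1=0.05$, the population loss is $\log2$, and we may take $\nu=1$ and $\kappa=0$. The assertion then reads $0\le0.15-\log2$, which is false. Their proof applies a Rademacher bound for one head to $M$ separately fitted heads. This concerns the worst-case guarantee and does not contradict their experiments.

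### 3.1 Case Study of the Exponent

This subsection gives intuition only. The proof is in Appendix D.

Suppose the feature is $\pm e_I$, with $I$ uniform on $[d]$, and each coordinate has correlation $\pm\sqrt u$ with the label. The best head improves on the zero head by about $\min\{u,\sqrt{u/d}\}$. This gain is linear in $u$ until the norm constraint becomes active, at $u\asymp1/d$.

A task with $m$ samples has about $m^2/d$ pairs that share a coordinate. These pairs estimate $u$ without bias and with noise about $\sqrt d/m$. If the gain were linear everywhere, averaging over tasks would remove this noise. The bend at $1/d$ is hidden by the noise once $\sqrt d/m>1/d$, that is, once $d>m^{2/3}$. The gain at stake there is $1/d\approx m^{-2/3}$.

### 3.2 Debiased Finetuning

The algorithm uses heads far outside the unit ball, so we first extend the loss. Extend $\ell''$ to a positive $C^2$ function on $\mathbb R$ that is constant outside $[-2,2]$, and integrate twice. Then add a constant so that $\min_{\mathbb R}\ell=0$. Neither step changes any excess loss. Put
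$$
n=\lfloor m/5\rfloor,\qquad\lambda_0=n^{-2/3},\qquad\Lambda=1+2\ell(0).
$$
If $m<5$, the algorithm returns any model, and Theorem 2 is trivial.

**Algorithm 1: Debiased Multitask Finetuning.** Compute a score for each task and each $\phi\in\Phi$ as follows.

1. Split the vectors $Z=y\phi(x)$ into five folds of size $n$. Let $\hat F^{(a)}(w)$ be the average of $\ell(\langle w,Z\rangle)$ on fold $a$, and let
$$\hat w^{(a)}_\lambda=\arg\min_{w\in\mathbb R^d}\ \hat F^{(a)}(w)+\tfrac\lambda2\|w\|^2.$$
2. With $|\cdot|$ denoting Lebesgue measure, set
$$\hat q(\lambda)=\langle\hat w^{(1)}_\lambda,\hat w^{(2)}_\lambda\rangle,\qquad\hat\lambda=\lambda_0+\big|\{\lambda\in[\lambda_0,\Lambda]:\hat q(\lambda)>1\}\big|.$$
3. Define
$$T(\lambda)=2\hat F^{(5)}\Big(\tfrac12\big(\hat w^{(3)}_\lambda+\hat w^{(4)}_\lambda\big)\Big)-\hat F^{(5)}\big(\hat w^{(3)}_\lambda\big)+\tfrac\lambda2\Big(\langle\hat w^{(3)}_\lambda,\hat w^{(4)}_\lambda\rangle-1\Big).$$
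The score is $T(\hat\lambda)$ clipped to $[-C_0,C_0]$, with $C_0$ fixed in Appendix C.4.

Return the model with the smallest average score over the $M$ tasks.

Step 2 estimates the Lagrange multiplier of the norm constraint. It uses two independent heads because the noise in one head can have squared norm of order $n^{1/3}$, which would swamp the constraint. Step 3 estimates the dual value and cancels its leading bias $1/(n\lambda)$. The remaining bias $1/(n\lambda)^2$ balances the regularization error $\lambda$ at $\lambda=n^{-2/3}$.

> **Theorem 5 (Bias of the Score).** For $m\ge5$ and every distribution of $Z$ on the unit ball of $\mathbb R^d$,
> $$\Big|\mathbb E[\mathrm{score}]-\min_{\|w\|\le1}\mathbb E\,\ell(\langle w,Z\rangle)\Big|\le C\,m^{-2/3}.$$

## 4 Conclusions

In the worst case, the total number of labels does not determine the error of multitask finetuning. For the logistic loss and polynomially many tasks, the task size contributes an error of $m^{-2/3}$, up to a logarithm. The standard objective misses this rate, and a debiased objective attains it.

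## Appendix

Appendix A lists limitations and Appendix B credits earlier techniques. Appendix C proves Theorems 5 and 2. Appendix D proves Theorems 1 and 3 and Corollary 4.

## A Limitations

We treat binary tasks and learners that return a member of $\Phi$. The constants depend on the loss, and hence on $BR$. We do not address the computational cost of searching $\Phi$. A logarithmic gap remains between Theorems 2 and 3. For unlimited $M$, we show only that the optimal error lies between $cm^{-2}$ and $Cm^{-2/3}$.

## B More Related Work

**Bias Correction.** Bias from per-task parameters is the incidental parameter problem of Neyman and Scott (1948). The extrapolation in Step 3 is a half-sample jackknife (Quenouille, 1949). Related corrections appear in Zhang et al. (2013), Dhaene and Jochmans (2015) and Iyengar et al. (2023). Estimating a squared norm by a cross product is also classical. Here these corrections must hold uniformly in the dimension, with a nearly singular Hessian and an unknown multiplier.

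**Moment Matching.** Priors with matching moments are a standard tool (Juditsky and Nemirovski, 2002; Cai and Low, 2011), and our reweighting of the nodes follows Wu and Yang (2019). Tian et al. (2017) and Vinayak et al. (2019) use such priors for populations of small samples. The noise level in Section 3.1 corresponds to the Gaussian rate for testing a Euclidean ball (Blanchard et al., 2018).

**Other Limits of Multitask Learning.** Hanneke and Kpotufe (2022) and Hanneke and Xu (2026) prove that one cannot adapt to sources of unknown relevance. Our obstruction is different, since it persists when $\nu=1$ and $\kappa=0$ are known.

## C Deferred Proofs: Upper Bounds

The extended loss satisfies, on all of $\mathbb R$,
$$
c\le\ell''\le C,\qquad|\ell'''|+|\ell''''|\le C,\qquad(\ell')^2\lesssim\ell,\qquad t^2\lesssim1+\ell(t)\lesssim1+t^2.
$$
Let $F(w)=\mathbb E\,\ell(\langle w,Z\rangle)$, $\mathrm{opt}=\min_{\|w\|\le1}F(w)$ and $\Sigma=\mathbb EZZ^\top$. For $\lambda\in[\lambda_0,\Lambda]$, let $w_\lambda$ minimize $F_\lambda=F+\frac\lambda2\|\cdot\|^2$, and define
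$$
q(\lambda)=\|w_\lambda\|^2,\qquad G(\lambda)=F_\lambda(w_\lambda)-\lambda/2,
$$
$$
H=\nabla^2F_\lambda(w_\lambda),\qquad A=\Sigma+\lambda I,\qquad s^2=1+q(\lambda),\qquad\tau=\frac1{n\lambda}.
$$
Then $cA\preceq H\preceq CA$, and
$$
\tau^2\le\lambda_0,\qquad\tau^2/\lambda=(\lambda_0/\lambda)^3\le1.\tag{3}
$$
Write $\|v\|_A^2=v^\top Av$. For any scalar random variable $f$, Cauchy–Schwarz gives
$$
\|\mathbb E[fZ]\|_{A^{-1}}^2=\sup_{\|v\|_A\le1}\big(\mathbb E[f\langle v,Z\rangle]\big)^2\le\mathbb Ef^2.\tag{4}
$$
The same holds for an empirical distribution and its own second moment matrix $\hat\Sigma$.

### C.1 Preliminaries

**Lemma C.1 (Regularization Path).** The function $q$ is nonincreasing, $|q'|\le2q/\lambda$, $\lambda q\le2\ell(0)$, and $G'=(q-1)/2$. The number $\lambda^*=\min\{\lambda\ge\lambda_0:q(\lambda)\le1\}$ lies in $[\lambda_0,\Lambda]$, and
$$\mathrm{opt}-\lambda_0/2\le G(\lambda^*)\le\mathrm{opt}.$$

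*Proof.* Differentiating $\nabla F(w_\lambda)+\lambda w_\lambda=0$ gives
$$q'=-2\,w_\lambda^\top H^{-1}w_\lambda,\tag{5}$$
and $H\succeq\lambda I$. The formula for $G'$ follows from the stationarity of $w_\lambda$. From $F_\lambda(w_\lambda)\le\ell(0)$ we get $\lambda q\le2\ell(0)$, and so $q(\Lambda)<1$.

Since $G(\lambda)=\min_w\{F(w)+\frac\lambda2(\|w\|^2-1)\}$, we have $G\le\mathrm{opt}$. Finally, $F(w_{\lambda^*})\ge\mathrm{opt}$, and either $q(\lambda^*)=1$ or $\lambda^*=\lambda_0$. ∎

Call a fold *good* if $\frac12A\preceq\hat\Sigma+\lambda I\preceq\frac32A$ for all $\lambda\ge\lambda_0$.

**Lemma C.2.** A fold is good with probability $1-O(n^{-4})$.

*Proof.* We use the following inequality (Tropp, 2015, Theorem 7.7.1). Let $X_i$ be independent centered symmetric matrices with $\|X_i\|\le L$ and $\sum\mathbb EX_i^2\preceq V$, and let $v=\|V\|$. Then for $t\ge\sqrt v+L/3$,
$$
\Pr\Big(\lambda_{\max}\Big(\sum X_i\Big)\ge t\Big)\le4\,\frac{\operatorname{tr}V}{v}\exp\Big(-\frac{t^2/2}{v+Lt/3}\Big).
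$$

It suffices to check goodness at $\lambda=\lambda_0$. Put $Y_i=A^{-1/2}Z_iZ_i^\top A^{-1/2}$ and $X_i=(Y_i-\mathbb EY_i)/n$. We may take $L=n^{-1/3}$, and $\sum\mathbb EX_i^2\preceq L\,\mathbb EY_1$. Here $\mathbb EY_1\preceq I$ and $\operatorname{tr}\mathbb EY_1\le n^{2/3}$.

Obtain $V$ from $L\,\mathbb EY_1$ by raising one top eigenvalue to $L$. For large $n$, apply the inequality to $\pm X_i$ with $t=1/2$. The failure probability is at most $8(1+n^{2/3})e^{-3n^{1/3}/28}$. Small $n$ are absorbed in the constant. ∎

### C.2 Linearization of the Head

Fix $\lambda$ and one fold $Z_1,\dots,Z_n$. Write $w=w_\lambda$, $\hat w=\hat w_\lambda$ and $t_i=\langle w,Z_i\rangle$, and define
$$
v_i=-H^{-1}\big(\ell'(t_i)Z_i+\lambda w\big),\qquad\xi=\frac1n\sum_iv_i,\qquad\rho=\hat w-w-\xi.
$$
The $v_i$ are i.i.d. and centered, because $\lambda w=-\mathbb E[\ell'(t_i)Z_i]$.

**Lemma C.3.** Let $Z$ be independent of the fold. Then:

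- **(a)** $\mathbb E\,\xi\xi^\top\preceq Cs^2H^{-1}/n$ and $\mathbb E\|\xi\|_A^2\lesssim\tau$.
- **(b)** Each of $\mathbb E\big|\mathbb E[\langle\xi,Z\rangle^3\mid Z]\big|$, $\mathbb E\langle\xi,Z\rangle^4$ and $\mathbb E\langle\xi,Z_1\rangle^4$ is $O(s^2\tau^2)$.
- **(c)** $\mathbb E\|\rho\|_A^2\lesssim s^2\tau^2$.

*Proof.* Let $\alpha_i=1+|\ell'(t_i)|$. Then $\alpha_i\lesssim s$ and $\mathbb E\alpha_i^2\lesssim1+F(w)\lesssim1$. Also
$$\|v_i\|\lesssim\alpha_i/\lambda,\qquad\|v_i\|_A^2\lesssim\alpha_i^2/\lambda.\tag{6}$$

(a) The covariance of $\ell'(t_i)Z_i$ is at most $Cs^2\Sigma\preceq Cs^2H$, which gives the first claim. The second follows from (6).

(b) Fix $\|z\|\le1$. The variables $\langle v_i,z\rangle/n$ are independent, centered and bounded by $Cs\tau$. Let $\sigma^2(z)$ be the variance of their sum. By (a), $\sigma^2(z)\lesssim s^2\tau$ and $\mathbb E\sigma^2(Z)=\mathbb E\|\xi\|_\Sigma^2\lesssim\tau$. Expanding the moments gives
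$$
|\mathbb E\langle\xi,z\rangle^3|\lesssim s\tau\,\sigma^2(z),\qquad
\mathbb E\langle\xi,z\rangle^4\lesssim\sigma^4(z)+s^2\tau^2\sigma^2(z)\lesssim s^2\tau\,\sigma^2(z).
$$
Averaging over $z=Z$ proves the first two bounds.

For the third, apply the same argument to $\frac1n\sum_{i\ge2}v_i$, which is independent of $Z_1$. The remaining term $\langle v_1,Z_1\rangle/n$ has fourth moment $O(\tau^4\,\mathbb E\alpha_1^4)=O(s^2\tau^4)$.

(c) Let $\hat F_\lambda$ be the regularized empirical loss, let $\hat H=\nabla^2\hat F_\lambda(w)$, and let $\hat A=\hat\Sigma+\lambda I$. The Hessian of $\hat F_\lambda$ dominates $c\hat A$ everywhere, and $\nabla\hat F_\lambda(\hat w)=0$. Hence
$$\|\rho\|_{\hat A}\lesssim\|\nabla\hat F_\lambda(w+\xi)\|_{\hat A^{-1}}.$$
Since $\nabla\hat F_\lambda(w)=-H\xi$, Taylor's theorem gives
$$
\nabla\hat F_\lambda(w+\xi)=(\hat H-H)\xi+\frac1n\sum_ir_iZ_i,\qquad|r_i|\lesssim\langle\xi,Z_i\rangle^2.
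$$
On a good fold, the empirical form of (4) therefore yields
$$
\|\rho\|_A^2\lesssim\|(\hat H-H)\xi\|_{A^{-1}}^2+\frac1n\sum_i\langle\xi,Z_i\rangle^4.\tag{7}
$$
By (b), the last term has expectation $O(s^2\tau^2)$.

For the first term, let $B_i$ be $\ell''(t_i)Z_iZ_i^\top$ minus its mean, so that $(\hat H-H)\xi=n^{-2}\sum_{i,j}B_iv_j$. We bound second moments in the $A^{-1}$ norm.

- *Terms with $i\ne j$.* Terms with different sets $\{i,j\}$ are orthogonal in $L^2$. Since $\|Z_1\|_{A^{-1}}^2\le1/\lambda$, each has second moment $O(\lambda^{-1}\mathbb E\|v_2\|_\Sigma^2)=O(\lambda^{-2})$. Together they contribute $O(n^{-2}\lambda^{-2})=O(\tau^2)$.
- *Terms with $i=j$.* These are i.i.d. with mean $\mathbb E[\ell''(t_1)\langle Z_1,v_1\rangle Z_1]$, whose squared norm is $O(\lambda^{-2})$ by (4) and (6). Their second moment is $O(\lambda^{-1}\mathbb E\|v_1\|^2)=O(\lambda^{-3})$. Together they contribute $O(\tau^2+\tau^3)$.

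So the right side of (7) has expectation $O(s^2\tau^2)$.

On every fold, $\|\hat w\|^2+\|w\|^2\lesssim1/\lambda$ and $\|\xi\|^2\lesssim s^2/\lambda^2\lesssim\lambda^{-3}$. Thus $\|\rho\|_A^2\lesssim n^2$. By Lemma C.2, folds that are not good contribute $O(n^{-2})=O(\tau^2)$. ∎

### C.3 Estimating the Multiplier

**Lemma C.4.** For each $\lambda\in[\lambda_0,\Lambda]$,
$$\mathbb E(\hat q-q)^2\lesssim s^2|q'|/n+s^4(\lambda_0/\lambda)^3.$$

*Proof.* Write $\Delta_a=\hat w^{(a)}_\lambda-w=\xi_a+\rho_a$. Then
$$\hat q-q=\langle w,\Delta_1+\Delta_2\rangle+\langle\Delta_1,\Delta_2\rangle.$$
Lemma C.3(a) and (5) give $\mathbb E\langle w,\xi_a\rangle^2\lesssim s^2|q'|/n$.

Lemma C.3 also gives $\mathbb E\,\xi\xi^\top\preceq Cs^2\tau I$, $\mathbb E\|\xi\|^2\lesssim\tau/\lambda$ and $\mathbb E\|\rho\|^2\lesssim s^2\tau^2/\lambda$. Since the folds are independent,
$$
\mathbb E\langle w,\rho_a\rangle^2\lesssim\frac{s^4\tau^2}\lambda,\qquad
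\mathbb E\langle\xi_1,\xi_2\rangle^2\lesssim\frac{s^2\tau^2}\lambda,
$$
$$
\mathbb E\langle\xi_1,\rho_2\rangle^2=\mathbb E\langle\rho_1,\xi_2\rangle^2\lesssim\frac{s^4\tau^3}\lambda,\qquad
\mathbb E\langle\rho_1,\rho_2\rangle^2\lesssim\frac{s^4\tau^4}{\lambda^2}.
$$
By (3), each of these is $O(s^4(\lambda_0/\lambda)^3)$. ∎

The estimate $\hat\lambda$ need not be close to $\lambda^*$, because $q$ may be nearly flat. The next lemma shows that its dual value is nevertheless close to optimal.

**Lemma C.5.** We have $G(\hat\lambda)\le G(\lambda^*)$, and
$$\mathbb E\big[G(\lambda^*)-G(\hat\lambda)+\lambda_0\,q(\hat\lambda)\big]\lesssim\lambda_0.$$

*Proof.* Let $S=\{\lambda\in[\lambda_0,\Lambda]:\hat q(\lambda)>1\}$, and let $W$ be its symmetric difference with $\{q>1\}=[\lambda_0,\lambda^*)$. Put
$$f=\min\{q-1,1\},\qquad D=\int_W|f|\,d\lambda.$$

*Step 1: $\mathbb ED\lesssim\lambda_0$.* If $\lambda\in W$, then $|\hat q-q|\ge|q-1|\ge s^2|f|/3$. Wherever $f\ne0$, Lemma C.4 and Markov's inequality give
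$$
\Pr(\lambda\in W)\lesssim\frac1{f^2}\left(\frac{|q'|}{n(1+q)}+\Big(\frac{\lambda_0}\lambda\Big)^3\right).\tag{8}
$$
The probability is also at most one, and $\min\{x,b/x\}\le\sqrt b$. Therefore
$$
|f|\Pr(\lambda\in W)\lesssim\min\left\{|f|,\frac{|q'|}{n(1+q)|f|}\right\}+\Big(\frac{\lambda_0}\lambda\Big)^{3/2}.
$$
The last term integrates to at most $2\lambda_0$. Where $|f|\le1/n$, the minimum integrates to at most $\Lambda/n$. Elsewhere, the monotone substitution $x=q(\lambda)$ bounds its integral by
$$
\frac1n\int_{\substack{0\le x\le q(\lambda_0)\\|x-1|>1/n}}\frac{dx}{(1+x)\min\{|x-1|,1\}}\lesssim\frac{\log2n}n\lesssim\lambda_0,
$$
where we used $q(\lambda_0)\lesssim n^{2/3}$.

*Step 2: Rearrangement.* The function $f$ is nonincreasing and $|S|=\hat\lambda-\lambda_0$. Hence
$$
\int_{\lambda_0}^{\hat\lambda}f\ \ge\ \int_Sf\ =\ \int_{\lambda_0}^{\lambda^*}f-D.
$$
Let $\mathcal I$ be the interval between $\hat\lambda$ and $\lambda^*$. The display says that $\int_{\mathcal I}|f|\le D$. By Lemma C.1,
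$$G(\lambda^*)-G(\hat\lambda)=\tfrac12\int_{\mathcal I}|q-1|\ge0.$$
If $q(\hat\lambda)\le18$, then $|q-1|\le17|f|$ on $\mathcal I$. In that case the bracket in the lemma is at most $9D+18\lambda_0$.

*Step 3: The event $\mathcal B=\{q(\hat\lambda)>18\}$.* This event is empty unless $q(\lambda_0)>18$. Assume so, and fix a deterministic $\lambda_1$ with $q(\lambda_1)=2$. Since $|q'|\le2q/\lambda$, the function $\lambda^2q$ is nondecreasing. Thus
$$q(\lambda)\le2(\lambda_1/\lambda)^2\qquad\text{for }\lambda\le\lambda_1.\tag{9}$$
In particular $\lambda_0<\lambda_1/3$, and on $\mathcal B$ we have $|S|<\hat\lambda<\lambda_1/3$.

So on $\mathcal B$, the set $W$ covers at least half of $[\lambda_1/3,\lambda_1]$. On this interval $f=1$ and $|q'|/(1+q)\le2/\lambda$. Markov's inequality and (8) give
$$
\Pr(\mathcal B)\lesssim\frac1{n\lambda_1}+\Big(\frac{\lambda_0}{\lambda_1}\Big)^3.
$$

On $\mathcal B$ we have $[\lambda_1,\lambda^*]\subseteq\mathcal I$, and $f=q-1$ there. Hence $G(\lambda^*)-G(\lambda_1)\le D/2$. The rest of the bracket satisfies
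$$
G(\lambda_1)-G(\hat\lambda)+\lambda_0q(\hat\lambda)\lesssim\min\{1,\lambda_1^2/\lambda_0\}.
$$
The bound $1$ follows from $-\Lambda/2\le G\le\ell(0)$ and $\lambda q\le2\ell(0)$. The bound $\lambda_1^2/\lambda_0$ follows from (9) and $G'\le q/2$.

Finally, $\min\{1,x\}$ is at most both $\sqrt x$ and $x$, so
$$
\Pr(\mathcal B)\min\{1,\lambda_1^2/\lambda_0\}\lesssim\frac1{n\sqrt{\lambda_0}}+\frac{\lambda_0^2}{\lambda_1}\le2\lambda_0.
$$
Combining the three steps proves the lemma. ∎

### C.4 Estimating the Value

**Lemma C.6.** For each fixed $\lambda\in[\lambda_0,\Lambda]$, $|\mathbb ET(\lambda)-G(\lambda)|\lesssim s^2\tau^2$.

*Proof.* Let $\bar\Delta=(\Delta_3+\Delta_4)/2$. We use the identity $2\|\frac{a+b}2\|^2-\frac12(\|a\|^2+\|b\|^2)=\langle a,b\rangle$. Since the folds are i.i.d., it gives
$$
\mathbb ET(\lambda)=2\,\mathbb EF_\lambda(w+\bar\Delta)-\mathbb EF_\lambda(w+\Delta_3)-\lambda/2.\tag{10}
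$$

Let $R_t(u)=\ell(t+u)-\ell(t)-\ell'(t)u-\frac12\ell''(t)u^2$. Uniformly in $t$ and $u$, we have $|R_t'(u)|\lesssim u^2$, $|R_t''(u)|\lesssim1$ and $R_t(u)=\frac16\ell'''(t)u^3+O(u^4)$. Hence
$$
R_t(u+v)=\tfrac16\ell'''(t)u^3+O(u^4+v^2).
$$
Take $t=\langle w,Z\rangle$, $u=\langle\xi_3,Z\rangle$ and $v=\langle\rho_3,Z\rangle$. Lemma C.3(b,c) and $\nabla F_\lambda(w)=0$ give
$$
\mathbb EF_\lambda(w+\Delta_3)=F_\lambda(w)+\tfrac12\mathbb E\|\Delta_3\|_H^2+O(s^2\tau^2).
$$
The same expansion holds for $\bar\Delta$. Indeed, averaging two independent copies divides the conditional third moment of $u$ by four, and it increases neither $\mathbb Eu^4$ nor $\mathbb Ev^2$.

By independence and $\mathbb E\xi_3=0$,
$$\mathbb E\|\bar\Delta\|_H^2=\tfrac12\mathbb E\|\Delta_3\|_H^2+\tfrac12\|\mathbb E\rho_3\|_H^2.$$
Substituting into (10), the terms in $\mathbb E\|\Delta_3\|_H^2$ cancel, and
$$\mathbb ET(\lambda)-G(\lambda)=\tfrac12\|\mathbb E\rho_3\|_H^2+O(s^2\tau^2).$$
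Lemma C.3(c) bounds the first term. ∎

**Proof of Theorem 5.** The multiplier $\hat\lambda$ is independent of folds 3, 4 and 5. Lemmas C.1, C.6 and C.5, together with (3), give
$$
|\mathbb ET(\hat\lambda)-\mathrm{opt}|\lesssim\lambda_0+\mathbb E[G(\lambda^*)-G(\hat\lambda)]+\lambda_0\,\mathbb E[1+q(\hat\lambda)]\lesssim\lambda_0.
$$

It remains to account for clipping. Comparing $\hat w^{(a)}_\lambda$ with the zero head and using $t^2\lesssim1+\ell(t)$, we get $\|\hat w^{(a)}_\lambda\|^2_{\hat\Sigma_a+\lambda I}\lesssim1$. If folds 3, 4 and 5 are good, the same bound holds for $a=3,4$ with $\hat\Sigma_5$ in place of $\hat\Sigma_a$. On that event, $|T(\lambda)|\le C_0$ for all $\lambda$, where $C_0$ depends only on $\ell$. This fixes $C_0$.

In every case $|T(\lambda)|\lesssim1/\lambda_0$. By Lemma C.2, clipping changes the mean by $O(n^{-4}/\lambda_0)=O(\lambda_0)$. ∎

**Proof of Theorem 2.** For each $\phi$, the $M$ scores are i.i.d. and lie in $[-C_0,C_0]$. Theorem 5, applied conditionally on the task, puts their mean within $Cm^{-2/3}$ of $\mathcal L_{sup}(\phi)$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ all $J$ average scores are within $C\sqrt{\log(2J/\delta)/M}$ of their means. Comparing $\phi'$ with $\phi^*_\zeta$ gives the result. ∎

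## D Deferred Proofs: Lower Bounds

Put $g=-\ell'(0)$, $\beta=\max\{g,\max_{[-1,1]}\ell''\}$ and $\theta=g/(2\beta)\le1/2$. For $|t|\le1$,
$$
gt-\beta t^2/2\ \le\ \ell(0)-\ell(t)\ \le\ gt.\tag{11}
$$
The *gain* of a model on a task is $\ell(0)-\mathcal L_{sup}(\mathcal T,\phi)\ge0$. Its *empirical gain* is defined in the same way from the sample.

### D.1 The Standard Objective

**Proof of Theorem 1.** Let $d=Mm^2$ and $a=\theta/(2\sqrt m)$. There are two classes, and an input is a pair $x=(x_1,x_2)$. In both classes, $x_1$ is a uniformly random basis vector of $\mathbb R^d$. The component $x_2$ equals $ae_1$ in one class and $-ae_1$ in the other. Let $\phi_j(x)=x_j$. The target consists of copies of the two classes, so $\nu=1$ and $\kappa=0$.

By (11), the gain of $\phi_1$ is zero. The gain of $\phi_2$ is at least $3ga/4$, and its empirical gain is at most $ga=g\theta/(2\sqrt m)$.

With probability at least $1-M\binom m2/d\ge1/2$, no task repeats a basis vector. The vectors $Z_i=y_i\phi_1(x_i)$ within each task are then orthonormal. The head $\theta\sum_iZ_i/\sqrt m$ gives every sample the margin $\theta/\sqrt m$, so $\phi_1$ has empirical gain at least $3g\theta/(4\sqrt m)$. Thus (1) selects $\phi_1$, whose excess loss is at least $3g\theta/(8\sqrt m)$. ∎

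### D.2 Reduction to Testing

For $u\in[0,1]$ and $\sigma\in\{\pm1\}^d$, let $P_{u,\sigma}$ be the law of $be_I$. Here $I$ is uniform on $[d]$, and $b\in\{\pm1\}$ has conditional mean $\sqrt u\,\sigma_I$.

An input is a tuple $(x_1,\dots,x_J)$ of vectors in the unit ball, and $\phi_j(x)=x_j$. A class has parameters $(u_i,\sigma_i)_{i\le J}$ and input distribution $\bigotimes_iP_{u_i,\sigma_i}$.

Fix two priors $\pi_0,\pi_1$ on $[0,1]$. In *world $j$*, all parameters of a random class are independent, every $\sigma_i$ is uniform, $u_j\sim\pi_1$, and $u_i\sim\pi_0$ for $i\ne j$. In world $0$, every $u_i$ has law $\pi_0$. Let $Q_j$ be the law of the finetuning data when each task uses two fresh classes from world $j$.

Consider one component of a task, with class parameters $(u_\pm,\sigma_\pm)$. The vector $Z=y\phi(x)$ is again a signed basis vector, and
$$
\mathbb EZ=\vartheta/d,\qquad\mathbb EZZ^\top=I/d,\qquad\vartheta=\tfrac12\big(\sqrt{u_+}\,\sigma_+-\sqrt{u_-}\,\sigma_-\big).
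$$
The law of $Z$ is affine in $\vartheta$, so the gain $V(\vartheta)$ is convex. It is also even. From (11),
$$
0\le V\le\frac{g(\sqrt{u_+}+\sqrt{u_-})}{2\sqrt d},\qquad
\mathbb E[V\mid u_+=1/d,\ u_-]\ge\frac{g\theta}{4d}.\tag{12}
$$
For the second bound, use the head $\theta\sigma_+/\sqrt d$. Its expected gain is at least $g\theta/(2d)-\beta\theta^2/(2d)$.

Let $v(\pi)=\mathbb EV$ when $u_+,u_-$ are drawn independently from $\pi$.

**Lemma D.1.** Suppose that $v(\pi_1)-v(\pi_0)\ge\gamma>0$, and that every test $\hat\jmath$ satisfies $\frac1J\sum_{j=1}^JQ_j(\hat\jmath=j)\le\frac34$. Then the conclusion of Theorem 3 holds with $\gamma$ in place of $r$.

*Proof.* Choose $j\in[J]$ uniformly. Draw $K$ classes independently from world $j$, and let $\eta$ be uniform on them.

With probability at least $1-2M^2/K$, no class appears twice among the tasks. Given any such list of class names, the data have law $Q_j$, and the names are independent of $j$. So the learner misses $\phi_j$ with probability at least $1/4-o(1)$ as $K\to\infty$.

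The average gain of each model is a bounded U-statistic of the $K$ classes. It converges in probability to $v(\pi_1)$ for $\phi_j$ and to $v(\pi_0)$ for the other models. For large $K$ we can therefore fix $j$ and the classes so that two things hold:

- $\mathcal E(\phi_i)\ge\gamma/2$ for all $i\ne j$;
- the learner misses $\phi_j$ with probability at least $1/5$.

For the target, take two new classes whose $j$-th components are $ae_1$ and $-ae_1$ and whose other components are zero. Only $\phi_j$ can have positive gain. Its gain varies continuously from $0$ to a constant $c_0>0$ as $a$ goes from $0$ to $1$. Choose $a$ so that the gain is $\min\{c_0,\gamma/(2\nu)\}$. Then $\nu$-diversity holds and $\kappa=0$, and every other model has exactly this excess loss on the target. ∎

### D.3 Priors with Matching Moments

Let $\Gamma=(16/\theta)^2$. With $k$ as in Theorem 3, put
$$
d=\lceil6\Gamma k(m^{2/3}+k)\rceil,\qquad U=5\Gamma k^2/d\le1.
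$$

**Lemma D.2.** There are priors $\pi_0,\pi_1$ on $[0,U]$ whose first $k$ moments agree and for which $v(\pi_1)-v(\pi_0)\ge g\theta/(16d)$.

*Proof.* Let $u_*=1/d$. Map the interval $[\Gamma u_*,\Gamma(1+4k^2)u_*]\subseteq[0,U]$ affinely onto $[-1,1]$. Let $z_0,\dots,z_k$ be the preimages of the extremal points of the Chebyshev polynomial $T_k$. Lagrange interpolation gives weights $b_i$ with
$$p(u_*)=\sum_ib_i\,p(z_i)\qquad\text{whenever }\deg p\le k.$$
The image $z_*$ of $u_*$ satisfies $1<|z_*|\le1+1/(2k^2)\le\cosh(1/k)$. The weights alternate in sign, as do the values $\pm1$ of $T_k$ at its extremal points. Hence
$$\sum_i|b_i|=|T_k(z_*)|\le\cosh1<2.$$

With $b_i^\pm$ the positive and negative parts of $b_i$, define
$$
\pi_1=\tfrac12\delta_{u_*}+\tfrac12\sum_ib_i^-\frac{u_*}{z_i}\delta_{z_i}+p_1\delta_0,\qquad
\pi_0=\tfrac12\sum_ib_i^+\frac{u_*}{z_i}\delta_{z_i}+p_0\delta_0.
$$
The masses $p_0,p_1$ make these probability measures. They are nonnegative because $1/2+1/\Gamma\le1$. For $1\le l\le k$, the $l$-th moments differ by $\frac{u_*}2\big(u_*^{l-1}-\sum_ib_iz_i^{l-1}\big)=0$.

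By (12), $v(\pi_1)\ge g\theta/(8d)$. Also $\mathbb E_{\pi_0}\sqrt u\le\sqrt{u_*/\Gamma}$, so $v(\pi_0)\le g/(d\sqrt\Gamma)=g\theta/(16d)$. ∎

**Lemma D.3.** For these priors, $\mathrm{TV}(Q_j,Q_0)\le1/4$ for every $j$.

*Proof.* Consider $m'\le m$ draws $b_te_{I_t}$ from $P_{u,\sigma}$, with $\sigma$ uniform. Their likelihood ratio against the case $u=0$ is
$$L_u=\mathbb E_\sigma\prod_{t\le m'}\big(1+\sqrt u\,b_t\sigma_{I_t}\big).$$
Let $X$ be a sum of $d$ independent uniform signs. Under $u=0$,
$$
\mathbb E[L_uL_{u'}]=\mathbb E\Big(1+\sqrt{uu'}\,\frac Xd\Big)^{m'}=\sum_la_l\,(uu')^l,\qquad
a_l=\binom{m'}{2l}\frac{\mathbb EX^{2l}}{d^{2l}}.
$$
Since $\mathbb EX^{2l}\le(2l-1)!!\,d^l$, we have $0\le a_l\le(m^2/2d)^l/l!$.

Let $L_\pi=\mathbb E_{u\sim\pi}L_u$. Because the first $k$ moments agree,
$$
\mathbb E(L_{\pi_1}-L_{\pi_0})^2=\sum_{l>k}a_l\big(\mathbb E_{\pi_1}u^l-\mathbb E_{\pi_0}u^l\big)^2
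\le\sum_{l>k}\Big(\frac{e\,m^2U^2}{2dk}\Big)^l\le4^{-k}.
$$
The last step holds because the ratio equals $25e\Gamma^2m^2k^3/(2d^3)\le1/4$. The two mixtures are therefore within $2^{-k-1}$ in total variation. If $k=m$, they are identical, since $a_l=0$ for $l>m$.

Now condition on the labels, which have the same law in every world. The data split into independent samples from $2M$ classes, and only component $j$ differs between worlds $j$ and $0$. So $\mathrm{TV}(Q_j,Q_0)$ is zero if $k=m$, and at most $M2^{-k}\le1/4$ otherwise. ∎

### D.4 Proof of Main Results

**Proof of Theorem 3.** We prove the bound for each term of $r$ separately, and use the construction for the larger term.

*First term.* Use the priors of Lemma D.2. By Lemma D.3, every test has average success probability at most $1/J+1/4\le3/4$. Lemma D.1 then applies with
$$\gamma=\frac{g\theta}{16d}\gtrsim\frac1{k(m^{2/3}+k)}.$$

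*Second term.* Take $d=1$, $\pi_0=\mathrm{Ber}(1/2)$ and $\pi_1=\mathrm{Ber}(1/2+h)$, where
$$h=\min\left\{\frac14,\sqrt{\frac{\log(1+J/16)}{8M}}\right\}\gtrsim\min\left\{1,\sqrt{\frac{\log J}M}\right\}.$$
By (12), $V(0)=0$ and $V(1/2)\ge g\theta/4$. Convexity gives $V(1)/2\ge V(1/2)$. Hence
$$v(\mathrm{Ber}(p))=2p(1-p)V(1/2)+p^2\,V(1)/2$$
has derivative at least $2(1-p)V(1/2)\ge g\theta/8$ for $p\le3/4$. We may take $\gamma=g\theta h/8$.

Worlds $j$ and $0$ differ only in the law of $2M$ Bernoulli variables. By data processing,
$$\chi^2(Q_j\|Q_0)\le(1+4h^2)^{2M}-1\le J/16.$$
Applying Cauchy–Schwarz twice,
$$
\frac1J\sum_jQ_j(\hat\jmath=j)\le\frac1J+\frac1J\sum_j\sqrt{\tfrac J{16}\,Q_0(\hat\jmath=j)}\le\frac1J+\frac14\le\frac34.
$$
Lemma D.1 completes the proof. ∎

**Remark (Pretraining).** The first term of $r$ remains valid if the learner also receives any fixed number of labeled examples or contrastive triples from the environment. As $K\to\infty$, with probability tending to one these use fresh classes, with at most two draws from each. By the proof of Lemma D.3, the law of two draws depends only on the first moment of the prior. It is thus the same in every world, and Lemma D.1 goes through unchanged.

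**Proof of Corollary 4.** For the upper bound, take $m=\lfloor N^{3/7}\rfloor$ and $M=\lfloor N^{4/7}\rfloor$, and integrate the tail bound of Theorem 2.

For the lower bound, put $L=\log2N$ and $m_0=N^{3/7}L^{-6/7}$, and note that $k\lesssim L$. There are two cases.

- If $m\ge m_0$, then $M^{-1/2}\ge\sqrt{m_0/N}=N^{-2/7}L^{-3/7}$.
- If $m<m_0$, then $k(m^{2/3}+k)\lesssim N^{2/7}L^{3/7}$.

In both cases Theorem 3 gives the claim.

For objective (1), Theorems 1 and 3 give a worst-case value of at least $c\max\{m^{-1/2},M^{-1/2}\}\ge cN^{-1/4}$. ∎
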